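# How Far the Variance of a Perturbed Sample Quantile Decreases with the Window Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozek (2005) showed that the asymptotic variance of a perturbed (kernel-smoothed) sample $p$-quantile decreases with the window width $h$ in an unspecified vicinity of $h=0$. We prove global versions of this result. For the uniform kernel and a density with $(\log f)''\ge-\kappa$, the decrease continues until the window carries probability $f^2(Q(p))/\{\kappa p(1-p)\}$, and this constant is best possible for every $p$. The decrease continues on all of $(0,\infty)$, for every $p$, in two cases: a normal population with any symmetric unimodal kernel whose score is convex on the positive half-line, and the uniform kernel with any population of that shape satisfying $\kappa\le-(\log f)''\le2\kappa$. At the median we obtain exact results. For symmetric unimodal populations with convex score and the uniform kernel, the absolute error is stochastically non-increasing in $h$ at every sample size. For these populations and odd sample sizes $n\ge3$, every symmetric unimodal kernel improves on the sample median at every $h$. An example shows that finite-sample monotonicity can fail for extreme quantiles, even for normal data.

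*AMS (2000) subject classification.* Primary 62G30; secondary 62G35, 60E15.

*Keywords and phrases.* Asymptotic variance, Huber estimator, kernel estimators, peakedness, quantiles, score function, smoothing.

## 1 Introduction

Consider a sample $Y_1,\dots,Y_n$ of copies of a random variable $Y$ with cumulative distribution function (cdf) $F$, density $f$ and quantile function $Q(p)=\inf\{y:F(y)\ge p\}$. Take $Z$ independent of $Y$, with a cdf $K$ called the kernel. For a window width $h\ge0$, the $p$-quantile of $Y-hZ$ is the *perturbed quantile* $Q_{p,h}(F)$. Replacing $F$ by the empirical cdf $\hat F_n$ gives the estimator $\hat Q_{p,h}=Q_{p,h}(\hat F_n)$ of Nadaraya (1964). It is the sample quantile when $h=0$. For $p=1/2$ and uniform $K$ it is the M-estimator of Huber (1964).

Kozek (2005) kept $h$ fixed and studied the asymptotic variance $\sigma^2(h)$ of $\sqrt n\,(\hat Q_{p,h}-Q_{p,h}(F))$. His Theorem 4.1 concerns a four times continuously differentiable $F$ and a symmetric kernel on $(-1,1)$. It states that $\sigma^2$ decreases near $h=0$ and that

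$$\sigma^2(h)=\frac{p(1-p)}{f^2(Q(p))}-\frac{2A}{f(Q(p))}\,h+o(h),\qquad A=\frac12\int K(1-K). \tag{1}$$

The estimators that he builds on this theorem use windows which are not small. How far the decrease extends is examined there only through graphs.

The related results known to us are also local or approximate. Azzalini (1981), Falk (1984) and Sheather and Marron (1990) obtain second-order gains as $h\to0$. Kaplan and Sun (2017) and Fernandes, Guerre and Horta (2021, Theorem 3) prove regression analogues of (1). He, Pan, Tan and Zhou (2023) give non-asymptotic error bounds, which do not order the estimators for different $h$. Maanan, Dermoune, El Ghini and Ounaissi (2026) follow the variance over the whole range of a tuning parameter, largely numerically, for a different family obtained by adding a penalty to the check loss.

Two global facts are available for normal $F$, and we claim no novelty for them. The asymptotic variance of Huber's estimator decreases with its threshold. For the normal kernel, monotonicity at every $p$ follows from Mehler's expansion; see Kozek (2003) for M-estimators of normal quantiles.

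In this paper we remove the restriction to small $h$. For the uniform kernel and any density satisfying a one-sided curvature bound, we give an explicit range of decrease with a sharp constant (Theorem 3.1). We then use the class $\mathcal G$ of symmetric unimodal laws whose score is convex on the positive half-line. We show that $\sigma^2$ decreases on $(0,\infty)$ for every $p$ if $F$ is normal and $K\in\mathcal G$ (Theorem 4.1). The same holds if $K$ is uniform, $F\in\mathcal G$, and the slope of the score of $F$ is positive and varies by a factor of at most two (Theorem 4.2). Like (1), these results concern the variance, and not the bias $Q_{p,h}(F)-Q(p)$.

At the centre of a symmetric law there is no bias, and there we also dispense with asymptotics. We compare exact distributions in the peakedness order of Birnbaum (1948), which Proschan (1965) used for linear estimators. For $F\in\mathcal G$ and uniform $K$, every tail probability of the absolute error is non-increasing in $h$, for every $n$ (Theorem 5.1). For $F\in\mathcal G$ and odd $n\ge3$, every symmetric unimodal kernel beats the sample median at every $h$ (Theorem 5.2). For a class of heavier-tailed laws, both conclusions hold on a range of $h$ independent of $n$, with kernels supported by $[-1,1]$.

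Section 2 gives a formula for the derivative of $\sigma^2$. Section 3 treats the sharp range, and Section 4 treats all window widths. Section 5 contains the finite-sample theory for the median, and Section 6 shows that it does not extend to all $p$.

## 2 Perturbed Quantiles and the Derivative of the Variance

Throughout, $0<p<1$, $K$ has a density $k$, and $E|Z|<\infty$. The *uniform kernel* is the uniform law on $(-1,1)$. We write $\bar F=1-F$ and call $\ell=-f'/f$ the score, so that Kozek's score function is $J(p)=\ell(Q(p))$. Put

$$q=q(h)=Q_{p,h}(F),\qquad g(y)=K\Big(\frac{y-q}{h}\Big),\qquad D=Eg'(Y)=Ef(q+hZ).$$

Then $Eg(Y)=1-p$, and the asymptotic variance is (Kozek, 2005, formula (15))

$$\sigma^2(h)=\frac{\operatorname{Var}g(Y)}{D^2},\qquad \sigma^2(0)=\frac{p(1-p)}{f^2(Q(p))}. \tag{2}$$

If $|Z|\le c_K$, then $Y-hZ$ and $Y-h'Z$ differ by at most $c_K|h-h'|$. Hence, as in Kozek's Lemma 3.1,

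$$|Q_{p,h}(F)-Q_{p,h'}(F)|\le c_K|h-h'|,\qquad h,h'\ge0. \tag{3}$$

This holds for every cdf, including $\hat F_n$, and also for upper quantiles. For such kernels it gives $\sigma^2(h)\to\sigma^2(0)$ as $h\to0$ whenever $f$ is continuous and positive at $Q(p)$.

Call $h>0$ *regular* if $f$ is positive and Lipschitz on an open interval that contains $\tilde q+\tilde h\operatorname{supp}K$ for all $(\tilde q,\tilde h)$ near $(q,h)$. Let $\pi$ be the law with density $fg'/D$, which is the conditional law of $Y$ given $Y-hZ=q$. A subscript $\pi$ means that $Y$ has this law.

**Lemma 2.1** *Near a regular $h$ the function $\sigma^2$ is continuously differentiable, and*

$$\frac h2\,\frac{d\sigma^2}{dh}=\sigma^2\operatorname{Cov}_\pi(Y,\ell(Y))-\frac1D\operatorname{Cov}_\pi(Y,g(Y)). \tag{4}$$

**Proof of Lemma 2.1.** Let $W=q+hZ$, which has cdf $g$, and let $W_*$ be an independent copy of $W$. Then

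$$p=EF(W),\qquad Eg^2(Y)=E\bar F(\max(W,W_*)),\qquad D=Ef(W).$$

Regard the right-hand sides as functions of $(q,h)$. They can be differentiated under the expectation, since $f$ and $f'$ are bounded on the interval concerned. The derivatives are continuous, because translations and dilations of $k(z)$ and $zk(z)$ are continuous in $L^1$.

The implicit function theorem gives $E[f(W)(q'(h)+Z)]=0$. Thus $h\,dW/dh=W-c$ with $c=E_\pi Y$. Since $Eg(Y)$ is constant in $h$,

$$h\frac{d}{dh}\operatorname{Var}g(Y)=-2E[f(W)(W-c)g(W)]=-2D\operatorname{Cov}_\pi(Y,g(Y)),$$

$$h\frac{dD}{dh}=E[f'(W)(W-c)]=-D\operatorname{Cov}_\pi(Y,\ell(Y)).$$

Differentiating (2) now gives (4). □

Kozek's theorem follows under weaker assumptions, with no symmetry of $K$.

**Corollary 2.1** *If $K$ has compact support and $f$ is positive and continuously differentiable near $Q(p)$, then $d\sigma^2/dh\to-2A/f(Q(p))$ as $h\to0$. In particular, (1) holds and $\sigma^2$ is strictly decreasing near zero.*

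**Proof of Corollary 2.1.** Under $\pi$ the variable $(Y-q)/h$ has density $k(z)f(q+hz)/D$. On the support of $K$ we have $f(q+hz)/D\to1$ and $\ell(q+hz)\to\ell(Q(p))$ uniformly. So the first covariance in (4) is $o(h)$, and the second is $h\operatorname{Cov}(Z,K(Z))+o(h)=hA+o(h)$. □

## 3 A Sharp Range of Decrease

Let $K$ be uniform. The *window* is $[a,b]=[q-h,q+h]$, and its probability is $m=m(h)=F(b)-F(a)$. By (3) the windows are nested and contain $Q(p)$. Here $\pi$ is $F$ conditioned on the window and $D=m/(2h)$, so (4) becomes

$$\frac h2\,\frac{d\sigma^2}{dh}=\operatorname{Var}_\pi(Y)\Big(\beta\sigma^2-\frac1m\Big),\qquad \beta=\frac{\operatorname{Cov}_\pi(Y,\ell(Y))}{\operatorname{Var}_\pi(Y)}. \tag{5}$$

**Theorem 3.1** *Let $K$ be uniform and let $\kappa,h_1>0$. Assume that $f$ is positive and $\log f(y)+\kappa y^2/2$ is convex on an open interval containing the window for $h_1$. If*

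$$m(h_1)\le\frac{f^2(Q(p))}{\kappa\,p(1-p)}, \tag{6}$$

*then $\sigma^2$ is strictly decreasing on $[0,h_1]$. For every $p$ and $\kappa$, the statement becomes false if the right-hand side of (6) is multiplied by any constant greater than one.*

**Proof of Theorem 3.1.** Every $h\in(0,h_1]$ is regular. The function $\ell(y)-\kappa y$ is non-increasing, so $\beta\le\kappa$. By (5), the derivative of $\sigma^2$ is negative wherever $\kappa m\sigma^2<1$, and in particular for small $h$. Suppose that it has a first zero $h_*\le h_1$. Then

$$\kappa m(h_*)\sigma^2(h_*)<\kappa m(h_1)\sigma^2(0)\le1,$$

so the derivative at $h_*$ is negative, a contradiction.

For sharpness we use asymmetric versions of the least favourable densities of Huber (1964). By scaling, take $\kappa=1$. For $\varepsilon>0$ let $a=-2\varepsilon(1-p)$ and $b=2\varepsilon p$, and let $f$ have score $\ell(y)=\min(\max(y,a),b)$. Since $E\ell(Y)=0$, the function $(\ell-a)/(2\varepsilon)$ has mean $1-p$. It is therefore the function $g$ for $h=\varepsilon$, and $[a,b]$ is the corresponding window.

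Integration by parts gives $\operatorname{Var}\ell(Y)=m(\varepsilon)$, and $D=\operatorname{Cov}(g(Y),\ell(Y))$ for every $h$. By the Cauchy–Schwarz inequality, $\sigma^2(h)\ge1/m(\varepsilon)$ for all $h>0$, with equality only at $h=\varepsilon$. So the decrease does not continue beyond $\varepsilon$.

As $\varepsilon\to0$ we have $\int_0^y\ell=\max(ay,by)+O(\varepsilon^2)$ uniformly in $y$. Hence $f\sim2\varepsilon p(1-p)$ uniformly on $[a,b]$, and

$$m(\varepsilon)\sim4\varepsilon^2p(1-p)\sim\frac{f^2(Q(p))}{p(1-p)}.$$

It remains to take $\varepsilon$ small and $h_1$ slightly greater than $\varepsilon$. □

For the logistic law we may take $\kappa=1/2$, so the decrease lasts at least until the window has probability $2p(1-p)$. For the exponential and uniform laws of Kozek's Figures 2 and 3, $\kappa$ may be arbitrarily small. The decrease then lasts at least until the window reaches the boundary of the support.

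## 4 Variances of Perturbed Sample Quantiles for All h

Let $\mathcal G$ be the class of laws with the following two properties.

1. The density is even, is positive and continuously differentiable on $(-\omega,\omega)$ for some $0<\omega\le\infty$, and vanishes elsewhere.
2. The score is non-negative and convex on $[0,\omega)$.

The class contains the centred normal laws, the uniform, Epanechnikov, biweight, triweight and cosine kernels, and the densities proportional to $\exp(-|y|^\gamma)$ with $\gamma\ge2$. The convexity condition is the one used for correlation inequalities by Ellis, Monroe and Newman (1976).

When $p\ne1/2$ the law $\pi$ is not symmetric about $q$. The next lemma handles this asymmetry.

**Lemma 4.1** *Let $X$ have a density $e^{\theta x}s(x)$, where $s$ is even and $\theta$ is real. Let $\varphi_1,\varphi_2$ be odd continuous functions, concave on $[0,\infty)$. If $X$, $\varphi_1(X)$ and $\varphi_2(X)$ are square integrable, then*

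$$\operatorname{Var}(X)\operatorname{Cov}(\varphi_1(X),\varphi_2(X))\ge\operatorname{Cov}(X,\varphi_1(X))\operatorname{Cov}(X,\varphi_2(X)). \tag{7}$$

**Proof of Lemma 4.1.** Replacing $X$ by $-X$ if necessary, assume $\theta\ge0$. Take independent copies $X_1,X_2,X_3$ of $X$. Expanding the determinants (Andréief's identity) shows that the difference of the two sides of (7) equals

$$\tfrac16E\big[\det(1,X_i,\varphi_1(X_i))_{i\le3}\,\det(1,X_i,\varphi_2(X_i))_{i\le3}\big].$$

Condition on the absolute values, labelled so that $0<r_1<r_2<r_3$. The signs $\epsilon_i$ are then independent, with means $t_i=\tanh(\theta r_i)$ satisfying $0\le t_1\le t_2\le t_3<1$. Multiply row $i$ of both determinants by $\epsilon_i$. The conditional expectation becomes $\langle\varphi_1(r),\varphi_2(r)\rangle$, where

$$\langle u,v\rangle=E[\det(\epsilon,r,u)\det(\epsilon,r,v)],\qquad u,v\in\mathbb R^3.$$

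This form is positive semidefinite, and $r$ lies in its null space.

By concavity, the line through the points of the graph of $\varphi_j$ at $r_1$ and $r_2$ has a non-negative intercept, and it lies above the graph at $r_3$. So, up to a multiple of $r$, the vector $\varphi_j(r)$ is a non-negative combination of $u=(1,1,1)^T$ and $v=(0,0,-1)^T$. It suffices to show that $\langle u,v\rangle\ge0$. We have

$$\det(\epsilon,r,u)=(r_3-r_2)(\epsilon_2-\epsilon_1)+(r_2-r_1)(\epsilon_2-\epsilon_3),\qquad\det(\epsilon,r,v)=r_1\epsilon_2-r_2\epsilon_1.$$

Therefore

$$\langle u,v\rangle=(r_3-r_2)(r_1+r_2)(1-t_1t_2)+(r_2-r_1)\{r_1(1-t_2t_3)+r_2t_1(t_3-t_2)\}\ge0.\qquad\square$$

**Theorem 4.1** *If $F$ is normal and $K\in\mathcal G$, then $d\sigma^2/dh<0$ for every $p\in(0,1)$ and every $h>0$.*

**Proof of Theorem 4.1.** We may take $F$ standard normal. Then $\ell(y)=y$ and every $h$ is regular. Under $\pi$, the variable $X=(Y-q)/h$ has density proportional to $\exp(-hqx-U(x))$, where $U(x)=-\log k(x)+h^2x^2/2$. We first prove that

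$$\operatorname{Cov}(X,K(X))\ge\operatorname{Var}(X)\,Ek(X). \tag{8}$$

To avoid boundary terms, choose $\omega_j\uparrow\omega$ with $0<\omega_j<\omega$, where $(-\omega,\omega)$ is the support of $k$. Let $U_j$ be the even $C^1$ function that equals $U$ on $[-\omega_j,\omega_j]$ and has constant second derivative $s_j$ outside. Take $s_j\ge j$ so large that $U_j'$ is convex on $[0,\infty)$.

Let $X$ have, for the moment, density proportional to $\exp(-hqx-U_j(x))$. Integration by parts gives

$$\operatorname{Cov}(X,U_j'(X))=1,\qquad\operatorname{Cov}(K(X),U_j'(X))=Ek(X).$$

Lemma 4.1 with $\varphi_1=K-\frac12$ and $\varphi_2=-U_j'$ yields (8) for this law. Now $e^{-U_j}\to e^{-U}$ almost everywhere, $e^{-U_j(x)}\le k(0)e^{-h^2x^2/2}$, and $k$ is bounded. So (8) follows by dominated convergence.

In terms of $Y$, inequality (8) reads

$$\operatorname{Cov}_\pi(Y,g(Y))\ge\operatorname{Var}_\pi(Y)\,E_\pi g'(Y)=\operatorname{Var}_\pi(Y)\,\frac{E[g'(Y)^2]}{D}.$$

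The Gaussian Poincaré inequality (Chernoff, 1981) states that $\operatorname{Var}g(Y)\le E[g'(Y)^2]$, with equality only for affine $g$. Our $g$ is bounded and not constant, so the inequality is strict. Thus $\operatorname{Cov}_\pi(Y,g(Y))/D>\sigma^2\operatorname{Var}_\pi(Y)$, and (4) completes the proof. □

Symmetry and unimodality of $k$ alone would not suffice. Mix the uniform laws on $(-1,1)$ and $(-M,M)$ with weights $1-\varepsilon$ and $\varepsilon$, where $\varepsilon<2p<1$, and take $h=M^{-1/2}$. As $M\to\infty$, $\sigma^2(h)$ tends to the asymptotic variance of the sample quantile of level $(p-\varepsilon/2)/(1-\varepsilon)$. This limit is arbitrarily large when $\varepsilon$ is close to $2p$.

For the uniform kernel, the normal law can be replaced by a nonparametric class. We use two standard properties of log-concave laws (Barlow, Marshall and Proschan, 1963). The mean excess $e(x)=E(Y-x\mid Y>x)$ is non-increasing, and a log-concave law on $[0,\infty)$ has variance at most its squared mean.

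**Theorem 4.2** *Let $K$ be uniform. Let $F\in\mathcal G$ have a positive density on the real line, with $\kappa\le\ell'\le2\kappa$ almost everywhere for some $\kappa>0$. Then $d\sigma^2/dh<0$ for every $p\in(0,1)$ and every $h>0$.*

**Proof of Theorem 4.2.** By symmetry we may assume that the window satisfies $a+b\ge0$. Write $c=E_\pi Y$. For a function $\varphi$, let $L_\varphi$ be its least squares line under $\pi$, and put

$$\Delta_+(\varphi)=E(\varphi(Y)\mid Y>b)-L_\varphi(b),\qquad\Delta_-(\varphi)=L_\varphi(a)-E(\varphi(Y)\mid Y<a).$$

Let $\tilde Y=\min(\max(Y,a),b)$ and $\mu=E\tilde Y\in(a,b)$. Then $\sigma^2=\operatorname{Var}\tilde Y/m^2$ and $\operatorname{Cov}(\tilde Y,\ell(Y))=m$. The line $L_\ell$ has slope $\beta$, and $\ell-L_\ell$ is orthogonal under $\pi$ to affine functions. Therefore

$$\begin{aligned}m-\beta\operatorname{Var}\tilde Y&=E[(\tilde Y-\mu)(\ell(Y)-L_\ell(\tilde Y))]\\&=(b-\mu)\bar F(b)\Delta_+(\ell)+(\mu-a)F(a)\Delta_-(\ell).\end{aligned} \tag{9}$$

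By (5), it suffices to show that $\Delta_+(\ell)>0$ and $\Delta_-(\ell)\ge0$.

Put $B=\max(-a,0)\le b$. Let $s=\ell(B)/B$, read as $\ell'(0+)$ if $B=0$, so that $s\ge\kappa$. With $\ell_x(y)=\operatorname{sgn}(y)(|y|-x)_+$, convexity of the score gives

$$\ell(y)=sy+\eta(y)+\int_{[B,\infty)}\ell_x(y)\,N(dx). \tag{10}$$

Here $\eta$ is odd, vanishes outside $(-B,B)$ and is non-positive on $(0,B)$. The measure $N$ is non-negative, with mass at most $2\kappa-s\le s$. Since $\Delta_\pm$ are linear, we treat the three terms separately.

The first term contributes $se(b)>0$ to $\Delta_+$ and $se(-a)$ to $\Delta_-$. For the second, $E_\pi\eta(Y)=0$ and $E_\pi[Y\eta(Y)]\le0$. So $L_\eta$ is non-increasing and vanishes at $c$, and $\Delta_\pm(\eta)\ge0$.

Now fix $x\ge B$. On the window, $\ell_x(y)=(y-x)_+$ is convex. If the convex residual $\ell_x-L_{\ell_x}$ were negative at $b$, it would change sign at most once, contrary to its orthogonality to affine functions. Thus $L_{\ell_x}(b)\le\ell_x(b)$, and $\Delta_+(\ell_x)\ge0$. In view of the bound on the mass of $N$, it remains to prove that

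$$\Delta_-(\ell_x)\ge-e(-a). \tag{11}$$

The slope $\beta_x$ of $L_{\ell_x}$ lies in $[0,1]$, and $L_{\ell_x}(a)\ge-\beta_x(c-a)$.

If $a\ge0$, then $c-a\le e(a)\le e(-a)$ and $E(\ell_x(Y)\mid Y<a)\le E\ell_x(Y)=0$. This gives (11). If $a=-B$ and $b=B$, then $L_{\ell_x}=0$ and (11) is clear.

Suppose finally that $a=-B<0$ and $b>B$. Let $\xi$ have the law of $Y-B$ given $B<Y<b$. Inequality (11) is invariant under a change of scale, so we may assume $E\xi=1$. Then $e(B)\ge1$ and $\tau=\operatorname{Var}\xi\le1$. The density of $\xi$ is non-increasing with mean one, so it is at least $1/2$ at zero. With $w=\pi(Y>B)$, it follows that

$$\frac{1-w}{w}\ge\frac{2Bf(B)}{F(b)-F(B)}\ge B.$$

Put $u=B+1$. Then $c=wu\le1$, so $d=u-c\ge B$ and $c-a\le u$. Writing $j=E(\xi+B-x)_+$, we have

$$\operatorname{Var}_\pi(Y)\ge w(u^2+\tau)-c^2=w(du+\tau),$$

$$\operatorname{Cov}_\pi(Y,\ell_x(Y))=wE[(d+\xi-1)(\xi+B-x)_+]\le w(dj+\tau).$$

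Since $\tau u=\tau+\tau B\le\tau+du$,

$$\beta_x(c-a)\le\frac{duj+\tau u}{du+\tau}\le j+1.$$

Also $-E(\ell_x(Y)\mid Y<a)=E((Y-x)_+\mid Y>B)\ge j$. Hence $\Delta_-(\ell_x)\ge-1\ge-e(B)$, which is (11). □

We do not claim that the factor two is optimal, but neither assumption on $F$ can simply be deleted. For $F$ uniform on $(-1,1)$, we have $\sigma^2(0)=4p(1-p)$, while $\sigma^2(h)=1/3$ for large $h$. So monotonicity fails for small $p$.

To see that convexity is needed, take $\ell(y)=y+\delta\tanh y$ with any $\delta>0$, and $p=1/2$. As $h\to\infty$, $\beta\to1/\operatorname{Var}Y>1$, whereas $E(\ell(Y)\mid Y>h)=h+O(1)$. By (5) and (9), the variance eventually increases.

## 5 Perturbed Medians in Finite Samples

In this section $p=1/2$, and $F$ and $K$ are symmetric about zero. Any other centre of $F$ is covered by equivariance. Let $T_0$ be the usual sample median. For $h>0$, let $T_h$ be the midpoint of the set of solutions $t$ of

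$$\sum_{i=1}^n\psi(Y_i-t)=0,\qquad\psi(r)=2K(r/h)-1. \tag{12}$$

Every $T_h$ is symmetrically distributed about zero.

Besides $\mathcal G$ we consider the class $\mathcal L$ of laws with a positive, even, unimodal density and a locally Lipschitz score such that

$$\sup_{|x-t|\le1}\ell(x)=O(-\log\bar F(t)),\qquad t\to\infty. \tag{13}$$

It contains the logistic law, all Student laws including the Cauchy, and finite mixtures of centred normal laws. For $t>0$ define

$$\lambda_t(r)=\log\frac{f(t-r)}{f(t+r)},\qquad\Lambda_t(h)=\log\frac{F(t-h)}{\bar F(t+h)}.$$

We shall need the inequalities

$$\lambda_t(r)\le\frac rh\Lambda_t(h)\quad(0<r<h),\qquad\ell(x)\le\frac{\Lambda_t(h)}{2h}\quad(t-h<x<t). \tag{14}$$

**Lemma 5.1** *(i) If $F\in\mathcal G$ and $0<t<\omega$, then $\lambda_t$ is convex and non-decreasing on $[0,\omega-t)$, and (14) holds for $0<h<\omega-t$.*

*(ii) If $F\in\mathcal L$, there is $h_0=h_0(F)>0$ such that (14) holds for all $t>0$ and $0<h<h_0$. It also holds with $\Lambda_t(0)$ in place of $\Lambda_t(h)$.*

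*In both cases the first inequality in (14) is strict if $f$ is positive on the real line.*

**Proof of Lemma 5.1.** (i) We have $\lambda_t(0)=0$ and $\lambda_t'(r)=\int_{r-t}^{r+t}\ell'$. The function $\ell'$ is even, non-negative, and non-decreasing on $[0,\omega)$. So $\lambda_t'$ is non-negative and non-decreasing. Consequently

$$F(t-h)=\int_h^\infty f(t-r)\,dr\ge e^{\lambda_t(h)}\int_h^\infty f(t+r)\,dr,$$

that is, $\Lambda_t(h)\ge\lambda_t(h)$. The inequality is strict if $\omega=\infty$, since $\lambda_t$ is then unbounded. For $0<r<h$ and $t-h<x<t$, convexity gives

$$2\ell(x)\le2\ell(t)=\lambda_t'(0)\le\lambda_t(r)/r\le\lambda_t(h)/h,$$

and (14) follows.

(ii) Choose $t_0\ge1$ so that $\bar F(t_0)\le1/4$ and the bound in (13) holds for $t\ge t_0$. Let $0\le h\le1$, $0<r\le1$ and $t-1<x<t$.

For $t\ge t_0$ we have $\Lambda_t(h)\ge-\frac12\log\bar F(t)$. Both $\ell(x)$ and $\lambda_t(r)/(2r)$ are at most the supremum in (13).

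For $t\le t_0$ we have $\Lambda_t(h)=\int_{h-t}^{h+t}f/\bar F\ge c_1t$ with $c_1>0$. Since $\ell$ is locally Lipschitz and non-positive on $(-\infty,0]$, there is a constant $c_2$ with

$$\ell(x)\le c_2t,\qquad\lambda_t(r)=\int_0^t\{\ell(s+r)-\ell(s-r)\}\,ds\le2c_2rt.$$

Hence $\max\{\ell(x),\lambda_t(r)/(2r)\}\le C\Lambda_t(h)$ for all $t>0$, with $C$ depending only on $F$. Take $h_0=\min\{1,1/(2C)\}$. □

For $F\in\mathcal G$ we set $h_0=\infty$.

**Lemma 5.2** *Let $u\ge0$ be bounded, integrable and non-decreasing on $(-\infty,0]$, with $u(r)\ge u(-r)$ for $r>0$. Put $v(r)=u(r)-u(-|r|)$. Then the convolution powers satisfy*

$$u^{*M}(x)-u^{*M}(-x)\ge v^{*M}(x)\ge0,\qquad x>0,\ M\ge1.$$

**Proof of Lemma 5.2.** Write $u=s+v$, where $s(r)=u(-|r|)$ is symmetric and unimodal and $v\ge0$ vanishes on $(-\infty,0]$. Expand $(s+v)^{*M}$ by the binomial formula. Convolutions of symmetric unimodal functions are symmetric and unimodal (Wintner, 1938). So $s^{*j}(x-y)\ge s^{*j}(-x-y)$ for $j\ge1$ and $y\ge0$. Every term with $j\ge1$ is therefore at least as large at $x$ as at $-x$. The remaining term is $v^{*M}$, which vanishes at $-x$. □

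**Theorem 5.1** *Let $K$ be uniform, and let $F\in\mathcal G$ or $F\in\mathcal L$. For every $n$ and every $t>0$, the probability $P(|T_h|>t)$ is non-increasing in $h$ on $[0,h_0)$. If moreover $f$ is positive on the real line, $n\ge3$ and $ET_0^2<\infty$, then $\operatorname{Var}T_h$ is strictly decreasing on $[0,h_0)$.*

**Proof of Theorem 5.1.** By (3), $T_h$ is a Lipschitz function of $h$ with constant one. Fix $h>0$. Almost surely one of the following two cases occurs.

In the first case, $n$ is even and the two central observations are more than $2h$ apart. Then $T_h=T_0$ for all nearby window widths.

In the second case, $M\ge1$ observations lie in $(T_h-h,T_h+h)$, $i$ lie above $T_h+h$, and $j$ lie below $T_h-h$, with $M+i+j=n$. An observation exactly at $T_h\pm h$ would satisfy one of finitely many affine relations with the inner observations, which has probability zero. By (12), $MT_h$ equals the sum of the inner observations plus $h(i-j)$. So $dT_h/dh=(i-j)/M$.

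Put $f_t(r)=f(t+r)\mathbf 1\{|r|<h\}$. Fix an assignment of the indices to the three groups. A change of variable from the sum of the inner observations to $T_h$ shows that, on this event, $T_h$ has the sub-probability density

$$M\,f_t^{*M}(-h(i-j))\,\bar F(t+h)^iF(t-h)^j.$$

Let $\varphi$ be a bounded, even $C^1$ function with bounded derivative, non-decreasing on $[0,\infty)$. By Fubini's theorem and symmetry, for $0\le h_1<h_2<h_0$,

$$E\varphi(T_{h_2})-E\varphi(T_{h_1})=2\int_{h_1}^{h_2}\!\int_0^\infty\varphi'(t)\Psi_h(t)\,dt\,dh, \tag{15}$$

where

$$\Psi_h(t)=\sum_{\substack{M+i+j=n\\M\ge1}}\frac{n!}{M!\,i!\,j!}\,(i-j)\,f_t^{*M}(-h(i-j))\,\bar F(t+h)^iF(t-h)^j.$$

We show that $\Psi_h(t)\le0$ for $t>0$. If $\bar F(t+h)=0$, only terms with $i=0$ remain, and they are non-positive. Otherwise put $\theta=\Lambda_t(h)/(2h)$ and $u(r)=e^{\theta r}f_t(r)$. The two inequalities in (14) say that $u(r)\ge u(-r)$ for $r>0$ and that $u$ is non-decreasing on $(-\infty,0]$.

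Pair the term $(M,i,j)$, where $d=i-j>0$, with the term $(M,j,i)$. Their sum is a positive multiple of

$$\begin{aligned}&f_t^{*M}(-hd)\bar F(t+h)^d-f_t^{*M}(hd)F(t-h)^d\\&\qquad=\{\bar F(t+h)F(t-h)\}^{d/2}\{u^{*M}(-hd)-u^{*M}(hd)\}.\end{aligned}$$

This is non-positive by Lemma 5.2. So (15) is non-positive, and letting $\varphi$ increase to the indicator of $\{x:|x|>t\}$ proves the first assertion.

Under the additional assumptions, the function $v$ of Lemma 5.2 is positive on $(0,h)$. Since $n-1\ge2$, we get $v^{*(n-1)}(h)>0$. The pair with $(M,i,j)=(n-1,1,0)$ then makes $\Psi_h(t)<0$ for every $t>0$. Apply (15) with $\varphi(0)=0$ and $\varphi'(t)\uparrow2t$ on $(0,\infty)$, and use monotone convergence. □

In particular, for normal samples of any size, the exact error distribution of Huber's estimator with a fixed threshold improves monotonically all the way from the median to the mean.

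For other kernels we compare $T_h$ directly with $T_0$. As in Huber (1968), we read a tail probability of an M-estimator as the error probability of a test. We then pass to a less favourable law under which (12) is a likelihood ratio statistic. The last step is the Neyman–Pearson argument, in the form that a vote weighted by log-odds beats a simple majority (Nitzan and Paroush, 1982).

**Theorem 5.2** *Let $k$ be symmetric and unimodal, and let $n\ge3$ be odd. Assume either that $F\in\mathcal G$ and $h>0$, or that $F\in\mathcal L$, $K$ is supported by $[-1,1]$ and $0<h<h_0$. Then*

$$P(|T_h|>t)<P(|T_0|>t)\qquad\text{for every }t>0\text{ with }F(t)<1.$$

*Both probabilities vanish if $F(t)=1$.*

**Proof of Theorem 5.2.** The function $\psi$ is odd, concave on $[0,\infty)$, and strictly increasing wherever $|\psi|<1$. A sum of an odd number of terms $\pm1$ is not zero, so (12) has a unique root. With $R_i=Y_i-t$,

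$$P(T_h>t)=P\Big(\sum\psi(R_i)>0\Big),\qquad P(T_0>t)=P\Big(\sum\operatorname{sgn}R_i>0\Big).$$

This settles the case $F(t)=1$. Otherwise $0<\bar F(t)<F(t)$, and there is a unique $\theta>0$ with

$$\int_0^\infty e^{\theta\psi(r)}f(t+r)\,dr=F(t). \tag{16}$$

We claim that

$$\int_0^s\{f(t-r)-e^{\theta\psi(r)}f(t+r)\}\,dr\le0\qquad\text{whenever }s>0\text{ and }\psi(s)<1. \tag{17}$$

For $F\in\mathcal G$, the ratio $\lambda_t/\psi$ is non-decreasing on $(0,\omega-t)$, because $\lambda_t$ is convex, $\psi$ is concave, and both are non-negative and vanish at zero. The integrand is non-negative for $r\ge\omega-t$. So it is first non-positive and then non-negative. Its integral over $(0,\infty)$ is zero by (16), which proves (17).

For $F\in\mathcal L$, equation (16) and $\psi\le1$ give $\theta\ge\Lambda_t(0)$. Also $s<h$, and $\psi(r)\ge r/h$ on $(0,h)$. By Lemma 5.1(ii), $\lambda_t\le\theta\psi$ on $(0,s)$, and (17) follows again.

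Let $R_1',\dots,R_n'$ be independent, with density $f(t+r)$ at $r$ and $e^{\theta\psi(r)}f(t+r)$ at $-r$, for $r>0$. This is a probability density by (16). The laws of $R_i$ and $R_i'$ agree on $(0,\infty)$, so their signs have the same law. By (17), $\psi(R_i)$ is stochastically no larger than $\psi(R_i')$. Consider the events

$$\mathcal A=\Big\{\sum\psi(R_i')>0\Big\},\qquad\mathcal B=\Big\{\sum\operatorname{sgn}R_i'>0\Big\}.$$

Then $P(T_h>t)\le P(\mathcal A)$ and $P(T_0>t)=P(\mathcal B)$.

Changing the signs of all coordinates maps $\mathcal A\setminus\mathcal B$ into $\mathcal B\setminus\mathcal A$, up to a null set. It multiplies the joint density by $\exp(\theta\sum\psi(r_i))$, which exceeds one on $\mathcal A$. Moreover $P(\mathcal A\setminus\mathcal B)>0$: take $(n-1)/2$ positive coordinates bounded away from zero and $(n+1)/2$ negative coordinates close to zero. Hence $P(\mathcal A)<P(\mathcal B)$. The symmetry of $T_h$ and $T_0$ completes the proof. □

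Some smoothness of $f$ at the centre is necessary. For the Laplace law the sample median attains the information bound, and the Cauchy–Schwarz argument of Section 3 gives $\sigma^2(h)>\sigma^2(0)$ for every $h>0$. By asymptotic normality, the conclusions of both theorems then fail for each fixed $h$ once $n$ is large. We do not know whether the monotonicity in Theorem 5.1 extends to all kernels in $\mathcal G$.

## 6 Other Quantiles in Finite Samples

Theorems 4.1 and 5.1 might suggest that, for normal data, the exact variance is monotone for every $p$ and $n$. This is false.

**Proposition 6.1** *Let $F$ be normal and $K$ uniform. For every sufficiently large $n$ there are $h>0$ and $p\in(0,1)$, with $np$ not an integer, such that $\operatorname{Var}\hat Q_{p,h}>\operatorname{Var}\hat Q_{p,0}$.*

**Proof of Proposition 6.1.** First take $p=1-1/n$, so that $\hat Q_{p,0}$ is the second largest observation. With the usual normalizing constants, the largest points $a_n(Y_i-b_n)$ converge jointly in law to $X_j=-\log\Gamma_j$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit Poisson process (Resnick, 1987).

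Let $h=c/a_n$, $S=X_1-X_2$, and $G_j=X_2-X_j$ for $j\ge3$. Since

$$\hat Q_{p,h}=\inf\Big\{x:\sum_i K\big((Y_i-x)/h\big)\le1\Big\},$$

the continuous mapping theorem shows that $a_n(\hat Q_{p,h}-b_n)$ converges in law to $X_2+c-R$. Here $R=0$ if $S\ge2c$, and otherwise $R$ solves

$$S+2R+\sum_{j\ge3}(R-G_j)_+=2c.$$

The variances converge as well. Indeed, normalized normal maxima have bounded fourth moments (Pickands, 1968). The second largest observation lies between the maxima of the two halves of the sample, and $|\hat Q_{p,h}-\hat Q_{p,0}|\le h$. So it suffices to show that $\operatorname{Var}R>2\operatorname{Cov}(X_2,R)$ for some $c>0$.

The variable $S$ is standard exponential and independent of $(\Gamma_j)_{j\ge2}$. Given $\Gamma_2$, the $G_j$ form a Poisson process with intensity $\Gamma_2e^x$ on $x>0$. Put $R_0=(c-S/2)_+$, $s=ER_0^2$ and $\delta=R_0-R$. Then

$$0\le\delta\le\tfrac12\sum_{j\ge3}(R_0-G_j)_+,\qquad E(\delta\mid S,\Gamma_2)\le\tfrac14e^c\,\Gamma_2R_0^2.$$

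Since $E\Gamma_2=2$ and $(ER_0)^2\le sP(R_0>0)\le2cs$,

$$\operatorname{Var}R\ge s-2cE\delta-(ER_0)^2\ge s(1-ce^c-2c).$$

Let $\nu=E\log\Gamma_2=1-\gamma$, where $\gamma$ is Euler's constant. We have $E[\Gamma_2(\log\Gamma_2-\nu)]=1$, and $x(\nu-\log x)\le e^{-\gamma}<0.6$ for all $x>0$. As $R_0$ is independent of $X_2$,

$$2\operatorname{Cov}(X_2,R)=2E[(\log\Gamma_2-\nu)\delta]\le\tfrac12e^cs\,E[\Gamma_2(\log\Gamma_2-\nu)_+]\le0.8\,e^cs.$$

The required inequality follows for small $c$.

Finally, fix $n$ and lower $p$ slightly. The sample quantile is unchanged, while $\hat Q_{p,h}$ is left-continuous in $p$ and stays within $h$ of it. So the strict inequality between the variances persists. □
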